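# Projecting an Array Variable by a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Komuravelli, Bjørner, Gurfinkel and McMillan on projection in the extensional theory of arrays (ARR). Over an infinite index domain, an existential array quantifier in front of a quantifier-free formula can be traded for existential quantifiers of the value sort. Their proof uses a rewrite system that splits the formula into exponentially many cases. Ours is a change of variables and keeps a single copy of the formula. First, we show that a formula observes an array only through finitely many cells and one equivalence relation. Second, we record these observations in value variables, subject to two consistency conditions. Eliminating one array variable takes polynomial time when the nesting of array sorts is bounded, and a small refinement removes that restriction. A finite Model Based Projection (MBP), with the same residual value quantifiers, follows directly.

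## I. Introduction

Symbolic model checkers repeatedly project variables out of formulas. When exact projection is too costly, they use *Model Based Projection* (MBP) [9], which under-approximates the projection around a given model. An MBP is *finite* if it has only finitely many possible results. This property bounds the branching of a proof search.

Programs with a heap require projection of array variables. Komuravelli, Bjørner, Gurfinkel and McMillan [8] showed that, over an infinite index domain, an existential array quantifier can be replaced in exponential time by existential value quantifiers. From this they derived a finite MBP that takes polynomial time per model. Their quantifier elimination (QE) procedure has ten rewrite rules and a Boolean normalization pass. It carries partial equalities whose index sets grow during rewriting, and it copies the surrounding formula at each case split. Three further rules select cases according to a model, which yields the MBP.

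We show here that no splitting is needed. Fix the set $J$ of index terms once, and write $a\sim b$ when two arrays agree outside $J$. This is an equivalence relation, and no write in the formula changes the class of an array. So the formula observes the quantified array $a$ only through its cells at $J$ and through tests $a\sim b$. We give each observation a value variable. The cells need only be consistent with a function, and the tests with an equivalence relation. The proof consists of two short lemmas, one for what is observed and one for consistency. Since the exact projection is now small, MBP needs no calculus of its own.

To summarize, we (a) eliminate one array quantifier over an infinite index domain by a change of variables (Sec. III-A), (b) read off a finite MBP (Sec. III-B), (c) allow finite index domains at the price of index quantifiers, as in [8] (Appendix B), and (d) make the running time polynomial at unbounded nesting depth (Appendix C). Items (a) and (b) alone give the conclusions of Theorems 1–3 of [8], including for nested arrays and for index terms that mention the quantified array.

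## II. Preliminaries

We work in many-sorted first-order logic with equality and nonempty domains. A sort is either basic or an array sort $\mathtt{arr}(K,S)$, where $K$ is basic and $S$ is any sort. Each array sort has a read $t[i]$ and a write $\mathit{wr}(t,i,e)$. Any other function or predicate symbol involves basic sorts only. The axioms of ARR are

$$\mathit{wr}(t,i,e)[j]=\mathit{ite}(i=j,\;e,\;t[j]),\qquad (\forall i\cdot t[i]=u[i])\Rightarrow t=u,$$

called *read-after-write* and *extensionality*. Here $\mathit{ite}$ is only notation: an atom $\alpha(\mathit{ite}(c,t,u))$ stands for $(c\wedge\alpha(t))\vee(\neg c\wedge\alpha(u))$. We write $\equiv$ for equivalence in the models of these axioms, and an over-bar for a vector.

Throughout, $a$ is a variable of sort $A=\mathtt{arr}(I,V)$, and $\varphi$ is a quantifier-free formula with $n$ symbols. An expression is *$a$-free* if $a$ does not occur in it.

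The sort $V$ has *level* 0 and $A$ has level 1. If $S$ has level $\ell\ge1$, then $\mathtt{arr}(K,S)$ has level $\ell+1$. Other sorts have no level. Sorts of level at least 1, and their terms, are called *high*.

Let $J$ be a finite set of index terms, and let $J_K$ be its members of sort $K$. On a high sort $\mathtt{arr}(K,S)$, let $t\sim u$ mean that $t$ and $u$ agree at every index that is not the value of a term in $J_K$. This is a partial equality in the sense of Stump et al. [11]. It is an equivalence relation, and $\mathit{wr}(t,i,e)\sim t$ for $i\in J$. If $\bar j$ lists $J_K$, it is expressed without quantifiers by successive writes:

$$t\sim u\;\equiv\;\mathit{wr}(t,\bar j,u[\bar j])=u. \tag{1}$$

On the sort $V$, let $\sim$ be equality.

A *path* is a word over $J$ along which a term can be read, stopping at level 0 at the latest. Thus the only path for $V$ is the empty word $\varepsilon$. The paths for a high sort $\mathtt{arr}(K,S)$ are $\varepsilon$ and the words $jp$ with $j\in J_K$ and $p$ a path for $S$. We write $t[p]$ for the iterated read, with $t[\varepsilon]=t$. For $t,u$ high or of sort $V$,

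$$t=u\;\equiv\;\bigwedge_{\text{paths }p}t[p]\sim u[p]. \tag{2}$$

The forward direction is clear, and so is level 0. At higher levels, $p=\varepsilon$ gives agreement outside $J$, the other paths give agreement on $J$ by induction, and extensionality gives $t=u$.

## III. QE and MBP for the Theory ARR

### A. Quantifier elimination for ARR

Our goal is a formula equivalent to $\exists a\cdot\varphi$ whose only quantifiers are existential and of sort $V$. We assume that $I$ is interpreted by an infinite set. No assumption is made on the size of any other sort. The procedure CellQE has three steps.

**Step 1: name the reads.** While $\varphi$ has a subterm $t[i]$ that contains $a$ and has $t$ of sort $A$, replace an innermost one by a fresh variable $s$, and set aside the *definition* $s=t[i]$. Conjoin the definitions at the end, and call the result $\varphi_1$. From now on, $J$ is the set of index arguments of the reads and writes in $\varphi_1$.

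**Step 2: compare cell by cell.** For a term $t$ and a path $p$, define the *cell* $\langle t,p\rangle$ to be $t[p]$ if $t$ is $a$ or is $a$-free. Otherwise, let

$$
\begin{aligned}
\langle t[i],\,p\rangle&=\langle t,\,ip\rangle,\\
\langle \mathit{wr}(t,i,e),\,\varepsilon\rangle&=\langle t,\,\varepsilon\rangle,\\
\langle \mathit{wr}(t,i,e),\,jp\rangle&=\mathit{ite}\big(i=j,\;\langle e,p\rangle,\;\langle t,jp\rangle\big).
\end{aligned}
$$

Replace each equation $t=u$ of $\varphi_1$ that contains $a$ by

$$\bigwedge_{\text{paths }p}\langle t,p\rangle\sim\langle u,p\rangle. \tag{3}$$

Expand the $\mathit{ite}$ notation, outermost first. Write $a\sim a$ as $\top$ and $b\sim a$ as $a\sim b$, and express $a$-free comparisons of high terms by (1). Call the result $\varphi_2$, and let $B$ be the set of terms $b$ for which $a\sim b$ occurs in it.

**Step 3: change variables.** Take fresh variables $v_j$ for $j\in J_I$, $y_b$ for $b\in B$, and $z$, all of sort $V$. Their intended meaning is

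$$\Lambda:\qquad\bigwedge_{j\in J_I}v_j=a[j]\;\wedge\;\bigwedge_{b\in B}\big(y_b=z\Leftrightarrow a\sim b\big).$$

Obtain $\varphi_3$ from $\varphi_2$ by replacing each $a[j]$ by $v_j$ and each $a\sim b$ by $y_b=z$. The consistency conditions are

$$\Gamma:\qquad\bigwedge_{i,j\in J_I}\big(i=j\Rightarrow v_i=v_j\big)\;\wedge\;\bigwedge_{b,c\in B}\big(y_b=z\Rightarrow(y_c=z\Leftrightarrow b\sim c)\big),$$

with $b\sim c$ expressed by (1). CellQE returns

$$\exists\,\bar s,\bar v,\bar y,z\cdot\varphi_3\wedge\Gamma .$$

**Example.** The running example of [8] is

$$\exists a\cdot b=\mathit{wr}(a,i_1,x_1)\vee\big(\mathit{wr}(a,i_2,x_2)[i_3]>5\wedge a[i_4]>0\big).$$

Step 1 names the two reads $s$ and $s'$. Then $J=\{i_1,\dots,i_4\}$ and $B=\{b\}$, so the second half of $\Gamma$ is trivially true. With $k,\ell$ ranging over $1,\dots,4$, the result is

$$
\begin{aligned}
\exists s,s',\bar v,y,z\cdot{}&\Big(\big(y=z\wedge\textstyle\bigwedge_k b[i_k]=\mathit{ite}(i_1=i_k,x_1,v_k)\big)\vee(s>5\wedge s'>0)\Big)\\
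&\wedge s=\mathit{ite}(i_2=i_3,x_2,v_3)\wedge s'=v_4\\
&\wedge\textstyle\bigwedge_{k,\ell}(i_k=i_\ell\Rightarrow v_k=v_\ell).
\end{aligned}
$$

**Correctness and Complexity.** Let $d\ge1$ be the least bound on the levels of the terms of $\varphi_1$ that contain $a$. Thus $d=1$ unless an array built from $a$ is stored in another array. Complete proofs of the following theorems are in Appendix A.

**Theorem 1.** *CellQE$(\exists a\cdot\varphi)$ returns $\exists\bar w:V\cdot\rho$ with $\rho$ quantifier-free and $a$-free. This formula is equivalent to $\exists a\cdot\varphi$ in every model of ARR in which $I$ is infinite.*

**Theorem 2.** *CellQE$(\exists a\cdot\varphi)$ runs in time $n^{O(d)}$, and $d\le n$. In particular, it runs in polynomial time for every fixed signature with finitely many sorts.*

The worst case $n^{O(n)}$ is exponential in the sense of [8], where the count of disjuncts is $O(n^n)$. Appendix C prunes the paths in (3), which makes the time polynomial in $n$ independently of $d$.

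### B. Model Based Projection

We continue to assume that $I$ is infinite. An *MBP* for $\exists a\cdot\varphi$ maps each model $M$ of $\varphi$ to a formula $\exists\bar w:V\cdot\psi_M$ that holds in $M$ and entails $\exists a\cdot\varphi$, where $\psi_M$ is quantifier-free and $a$-free. It is *finite* if it has finitely many results up to equivalence.

The procedure of [8] also leaves value quantifiers (see its Fig. 6), and a finite MBP cannot avoid them. For instance, $\exists a\cdot b[a[i]]=x$ says that $x$ occurs in $b$. Over the integers with $i=x=0$, no quantifier-free formula built from $b,i,x$ with reads, writes and equality distinguishes the array that is constantly 1 from its update by 0 at index 2.

By Theorem 1, the operator that ignores $M$ and returns $\exists\bar w\cdot\rho$ is already a finite MBP. A model checker usually prefers a conjunction of literals, and we can extract one. Each atom $\alpha$ of $\rho$ has an *origin*, obtained by putting back $a\sim b$ for $y_b=z$, then $a[j]$ for $v_j$, and then for each $s$ the subterm of $\varphi$ that it names. Let $\psi_M$ contain $\alpha$ if its origin is true in $M$, and $\neg\alpha$ otherwise. CellMBP returns $\exists\bar w\cdot\psi_M$.

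**Theorem 3.** *Over models in which $I$ is infinite, CellMBP is a finite MBP for $\exists a\cdot\varphi$.*

*Proof.* Extend $M$ to $\bar s$ by the definitions, and to $\bar v,\bar y,z$ so that $\Lambda$ holds (Lemma 2(i)). In the extension each atom has the truth value of its origin, so $\psi_M$ holds. By Lemmas 1 and 2(ii), $\rho$ holds as well. Since $\psi_M$ decides every atom of $\rho$, it entails $\rho$. Theorem 1 now shows that $\exists\bar w\cdot\psi_M$ entails $\exists a\cdot\varphi$. Finally, $\rho$ has finitely many atoms and does not depend on $M$. ∎

The cost is one run of CellQE and, for each atom, one evaluation of a formula of size polynomial in $n$. Assume, as [8] does, that evaluation in $M$ takes polynomial time. Then CellMBP takes polynomial time for bounded $d$, and for all $d$ with the pruning of Appendix C.

### C. MBP for ARR+LIA

The equivalences above hold model by model, whatever the interpretation of the symbols on basic sorts. Theorems 1–3 therefore apply unchanged in the presence of Linear Integer Arithmetic (LIA). The remaining integer quantifiers can be treated as in [8, Sec. III-C], where finiteness may be lost.

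## IV. Related Work

The closest work is [8], which builds on the decision procedure of Stump et al. [11]. Step 1 is the usual naming of subterms, like the rule FactorRd of [8], and the first half of $\Gamma$ is Ackermann's reduction [1]. The two cases in the proof of Lemma 2(ii) are the reasons behind the rules ElimEq and ElimDiseq of [8]. There they are branches of the algorithm, and the formula must be normalized to expose them. Here they appear only in the construction of a witness. Dropping disequalities as in ElimDiseq also tacitly requires two values in $V$, which the encoding $y_b=z$ does not.

Instantiation over a fixed set of index terms is familiar from decision procedures [2], [7]. Equivalence of arrays up to finitely many positions is central to the amalgamation proof of Bruttomesso et al. [3] and to the weak equivalences of Christ and Hoenicke [5]. The second half of $\Gamma$ is a transitivity constraint of the kind used in propositional encodings of equality [4]. Our contribution is to combine these ideas into one substitution that preserves equivalence.

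Garcia-Contreras et al. [6] compute array MBP by equality saturation on e-graphs. Raya and Ringeissen [10] eliminate array quantifiers in a richer language that has set comprehensions and cardinalities.

## V. Conclusion and Future Work

Over an infinite index domain, an array quantifier can be replaced by value quantifiers through a change of variables. With pruned paths, the exact projection of one array variable takes polynomial time, and a finite MBP is a by-product. Our bounds are per eliminated variable, and we have not implemented the procedure. It remains to be seen how its generalizations perform inside a model checker.

## Appendix A. Proofs of Statements about CellQE

**Lemma 1.** *We have $\varphi_2\equiv\varphi_1$. The terms in $J$ and $B$ are $a$-free, and $a$ occurs in $\varphi_2$ only in terms $a[j]$ with $j\in J_I$ and in atoms $a\sim b$ with $b\in B$.*

*Proof.* The only function symbol that takes a high argument to a non-high result is the read on $A$. After Step 1, such a read contains $a$ only if it is the right side of a definition. Hence every other term of $\varphi_1$ that contains $a$ is high. So index arguments are $a$-free, $a$ occurs only in equations of a high sort or of sort $V$, and the clauses defining cells cover all terms that arise.

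A cell is a tree of tests between members of $J$. Its leaves have the form $t[p]$, where $t$ is $a$ or is $a$-free. The paths for $A$ are $\varepsilon$ and the members of $J_I$, so each leaf is $a$, some $a[j]$, or $a$-free. This proves the second sentence of the lemma.

By induction on $t$, for every path $p$,

$$\langle t,p\rangle\sim t[p]. \tag{4}$$

The base case and the clause for reads are immediate. The first clause for writes uses $\mathit{wr}(t,i,e)\sim t$, and the second is read-after-write. By (4), the conjunction (3) is equivalent to the right side of (2), and hence to $t=u$. ∎

**Lemma 2.** *(i) The formula $\exists\bar v,\bar y,z\cdot\Lambda$ is valid. (ii) If $I$ is infinite, then $\exists a\cdot\Lambda\equiv\Gamma$.*

*Proof.* (i) Put $v_j=a[j]$ and choose any $z$. If $a\sim b$, put $y_b=z$. Otherwise $a$ and $b$ differ at some index, so $V$ has at least two elements and we can choose $y_b\ne z$.

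(ii) $\Lambda$ implies $\Gamma$ because reading is a function and $\sim$ is an equivalence relation. Conversely, assume $\Gamma$. We first find an array $a_0$ such that, for all $b\in B$, $a_0\sim b$ holds exactly when $y_b=z$.

- If $y_b=z$ for some $b$, take $a_0=b$. The second half of $\Gamma$ is the required property.
- Otherwise, since $I$ is infinite, choose distinct indices $k_b$ for $b\in B$, none of them the value of a term in $J$. Start from any array of sort $A$. At each $k_b$, write one of the distinct values $y_b,z$ that differs from $b[k_b]$. The result $a_0$ satisfies $a_0\not\sim b$ for all $b\in B$.

Now let $a$ be $a_0$ with $v_j$ written at $j$ for every $j\in J_I$. By the first half of $\Gamma$ these writes do not conflict, so $a[j]=v_j$. Also $a\sim a_0$. The terms in $J$ and $B$ are $a$-free, so their values do not depend on this choice of $a$. Hence $\Lambda$ holds. ∎

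**Proof of Theorem 1.** Let $\bar w=\bar s,\bar v,\bar y,z$. By Lemma 1, $\varphi_3$ and $\Gamma$ are $a$-free. Under $\Lambda$, the formulas $\varphi_2$ and $\varphi_3$ are equivalent. Therefore

$$
\begin{aligned}
\exists a\cdot\varphi
&\equiv\exists\bar s,a\cdot\varphi_2 &&\{\text{Step 1, Lemma 1}\}\\
&\equiv\exists\bar w,a\cdot\varphi_2\wedge\Lambda &&\{\text{Lemma 2(i)}\}\\
&\equiv\exists\bar w\cdot\varphi_3\wedge(\exists a\cdot\Lambda) &&\{\text{Step 3}\}\\
&\equiv\exists\bar w\cdot\varphi_3\wedge\Gamma &&\{\text{Lemma 2(ii)}\}.\qquad∎
\end{aligned}
$$

**Proof of Theorem 2.** The formula $\varphi_1$ has size $O(n)$, so $|J|=O(n)$. An equation that contains $a$ has at most $(|J|+1)^d$ paths. The recursion for a cell visits each subterm occurrence at most once, so a cell has $O(n)$ leaves. Each conjunct of (3) thus expands to $O(n^2)$ atoms of polynomial size. The size of $\Gamma$ is polynomial in $n$ and the size of $\varphi_2$. This gives the bound $n^{O(d)}$. Finally, on the way up from an occurrence of $a$ in $\varphi_1$, the level rises only at a write, and then by one. Hence $d\le n$. ∎

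## Appendix B. QE and MBP over Finite Index Domains

Infinity of $I$ was used only to choose the indices $k_b$. To drop the assumption, take fresh variables $k_b:I$ and $r_b:V$, and let $\Gamma'$ be

$$\Gamma\;\wedge\bigwedge_{b,c\in B}(k_b=k_c\Rightarrow r_b=r_c)\;\wedge\bigwedge_{b\in B}\Big(y_b\ne z\Rightarrow r_b\ne b[k_b]\wedge\bigwedge_{j\in J_I}k_b\ne j\Big).$$

Then $\exists a\cdot\Lambda\equiv\exists\bar k,\bar r\cdot\Gamma'$ in every model of ARR. Given $a$ satisfying $\Lambda$, let $k_b$ witness $a\not\sim b$ when that holds and be arbitrary otherwise, and put $r_b=a[k_b]$. For the converse, follow the proof of Lemma 2(ii), writing $r_b$ at $k_b$ in the second case. By $\Gamma'$, these writes do not conflict and they make $a_0\not\sim b$ for all $b\in B$.

With $\Gamma'$ in place of $\Gamma$, Theorems 1 and 2 hold for all index domains, with quantifiers of sorts $I$ and $V$ in the output. Returning that output for every model is a finite MBP with residual quantifiers of these two sorts.

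## Appendix C. Polynomial Time at Unbounded Nesting Depth

The exponent in Theorem 2 comes only from the number of paths in (3). It suffices to inspect paths next to the places where something is written. Let $P(t)=\emptyset$ if $t$ is $a$ or is $a$-free. Otherwise, let

$$
\begin{aligned}
P(t[i])&=\{p: jp\in P(t)\text{ for some }j\},\\
P(\mathit{wr}(t,i,e))&=\{\varepsilon\}\cup P(t)\cup\{ip:p\in P(e)\}.
\end{aligned}
$$

By induction, $|P(t)|$ is at most the number of writes in $t$, and $t[p]$ is high for each $p\in P(t)$. Let $\mathit{in}(p,P)$ be the formula stating that $p$ is equal in value, letter by letter, to a member of $P$ of the same length. Then

$$\neg\mathit{in}(p,P(t))\;\Rightarrow\;\langle t,p\rangle=t[p]. \tag{5}$$

This follows by the induction used for (4). The hypothesis passes to the recursive call that is taken, and it excludes the clause for $\langle\mathit{wr}(t,i,e),\varepsilon\rangle$, which is the only one that can change the value.

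For an equation $t=u$, let $P=P(t)\cup P(u)$. Let $Q$ consist of $\varepsilon$ and all paths $pj$ with $p\in P$ and $j\in J$. In place of (3), use

$$\bigwedge_{p\in Q}\Big(\langle t,p\rangle\sim\langle u,p\rangle\wedge\big(\mathit{in}(p,P)\vee\langle t,p\rangle=\langle u,p\rangle\big)\Big). \tag{6}$$

By (4) and (5), replacing the cells in (6) by $t[p]$ and $u[p]$ preserves its truth value. So $t=u$ implies (6).

Conversely, suppose that (6) holds and $t\ne u$. Take a longest $p\in Q$ with $t[p]\ne u[p]$. By the second conjunct, $p$ is equal in value to some $q\in P$. By the first, $t[q]\sim u[q]$. These two arrays are distinct, so they differ at some $j\in J$. Then $qj\in Q$ is longer than $p$, a contradiction.

Expanding (6) may produce equations with $a$ itself as one side. Rewrite these by (2) at sort $A$, and Lemma 1 holds as before. Since $|Q|=O(n^2)$ and all paths have length $O(n)$, Step 2 now takes time polynomial in $n$, independently of $d$. The same is then true of CellQE, and the proofs of Theorems 1 and 3 are unchanged.
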